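# Goodness-of-fit tests for sparse distributions that use only the occupied cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Li and Qi counter the bias of Pearson's test in sparse tables by taking the absolute value of its linear part. Their statistic involves only the occupied cells, but its critical value involves the null probability of every cell. We ask how much power is available to a test that sees the null probabilities of the occupied cells only and keeps its level under every null. For $n$ observations in $k$ cells, with $\sqrt k\ll n=O(k)$, we find the exact asymptotic power envelope against nearby alternatives. The result holds at nulls with finitely many probability values, in fixed rational ratios, each shared by a positive fraction of the cells. If also $n=o(k)$, a test equivalent to Pearson's attains the envelope at every root-$n$ alternative that shifts the linear part upwards, and no test has nontrivial power at the others. An asymptotically unbiased test then has no root-$n$ power at all. We also give a statistic that attains the envelope, at the slower rate $\sqrt k/n$, against departures directed away from the uniform distribution.

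## 1 Introduction

Let $X_1,\dots,X_n$ be a random sample from a distribution $q$ on $k$ cells, and let $o_i$ be the number of observations in cell $i$. To test $H_0:q=p$, set $e_i=np_i$. Pearson's statistic $\mathcal X_n^2=\sum_i(o_i-e_i)^2/e_i$ can be written as $S_{n1}+S_{n2}$, where
$$
S_{n1}=\sum_{o_i\ge1}\frac{o_i(o_i-1)}{e_i}-n+k,\qquad S_{n2}=\sum_{o_i\ge1}\frac{o_i}{e_i}-k. \tag{1.1}
$$
For positive $p$, these terms have null means $k-1$ and $0$, and null variances
$$
\sigma_{n1}^2=\frac{2(k-1)(n-1)}n,\qquad \sigma_{n2}^2=\sum_{i=1}^k\frac1{e_i}-\frac{k^2}n .
$$

Haberman [5] showed that Pearson's test $\mathcal R$ can be badly biased when many $e_i$ are small. Zelterman [17] proposed the test $\mathcal R_0$ based on $S_{n1}$ alone; see also Kim [10]. Chang, Li and Qi [3] traced the bias to a negative shift in $S_{n2}$. They introduced tests $\mathcal R_c$, which reject when $S_{n1}+c|S_{n2}|$ exceeds the upper $\alpha$-point of $k-1+\sigma_{n1}Z_1+c\sigma_{n2}|Z_2|$, with $Z_1,Z_2$ independent standard normal variables. These tests gained much power in their simulations.

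The sums in (1.1) run over occupied cells, and $\sigma_{n1}$ does not involve $p$. Zelterman's test can therefore be carried out after evaluating $p$ at the sample points. The tests $\mathcal R$ and $\mathcal R_c$ also need $\sigma_{n2}$, a sum over all cells. This matters when single probabilities can be computed but the cells are too many to list. Can the gain of $\mathcal R_c$ be obtained from the occupied cells alone, by estimating $\sigma_{n2}$ or in any other way?

Most optimality results for sparse tables let the test use all of $p$. Examples are the instance-optimal rates of Valiant and Valiant [15] and the sharp minimax bound of Kipnis [11] for uniformity. Closer to our question, Onak [13] avoids reading all of $p$, but his test evaluates $p$ at additional randomly chosen cells. Batu and Canonne [2] test uniformity on an unknown support, and Herman and Rothblum [6] use collisions to verify probabilities claimed for sampled points. The last three papers study orders of magnitude. The result of Bahadur and Savage [1] suggests that the lower tail of $S_{n2}$ is hard to calibrate, but it leaves open what can be done with repeated observations. We know of no earlier power envelope for tests restricted to the occupied cells.

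In this paper we obtain such an envelope, under conditions (2.1)–(2.3) below. The loss caused by the empty cells is the residual sum of squares of a regression with two coefficients. One corresponds to the knowledge that the probabilities sum to one. The other corresponds to the knowledge that there are at most $k$ cells, and it is restricted in sign. When $n=o(k)$, this restriction leaves exactly the half of $S_{n2}$ that Pearson's test uses.

Section 2 states the envelope, its consequences and some explicit tests. Section 3 evaluates the envelope for a design used in [3], and Section 4 contains concluding remarks. The proofs are in the Appendix.

## 2 Main results

Fix $\alpha\in(0,1/2)$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. We suppress the dependence of $k,p,q$ on $n$, and assume for a constant $M$ that
$$
\rho:=n/k\le M,\qquad \delta:=\sqrt k/n\to0. \tag{2.1}
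$$

The *record* of the sample is the unordered list of pairs $(o_i,p_i)$ with $o_i\ge1$. Let $P_{q,p}$ denote its law when the sample comes from $q$. An *occupied-cell test* is a function $\phi$ of $n$, $k$ and the record, with values in $[0,1]$. It has level $\alpha$ if
$$
E_{p',p'}\phi\le\alpha\quad\text{for every probability vector }p'\text{ on }k\text{ cells}.
$$
Zero entries are allowed in $p'$. Let $\Pi_n(q,p)$ be the supremum of $E_{q,p}\phi$ over such tests. Thus $\phi$ may be designed for the pair $(q,p)$, but it must remain valid under other nulls. Let $\Pi_n^*(q,p)$ be the same supremum when the level is required only at $p$.

We evaluate power at nulls of the following form. For fixed integers $0<a_1<\dots<a_L$, with $L\ge2$, the cells fall into classes $B_1,\dots,B_L$ such that
$$
k_j:=|B_j|\ge k/M,\qquad e_i=\lambda_j:=\frac{na_j}{\sum_lk_la_l}\quad(i\in B_j). \tag{2.2}
$$
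The non-uniform nulls simulated in [3] have this form. Repeated values prevent a test designed for one $p$ from identifying the cells by their probabilities.

The alternatives satisfy
$$
\max_i|q_i/p_i-1|\le M\sqrt\delta . \tag{2.3}
$$
This range extends to the scale at which the mean shift of $S_{n1}$ is of order $\sigma_{n1}$.

Let $\Delta_j$ and $V_j$ be the mean and variance, with divisor $k_j$, of the numbers $n(q_i-p_i)$, $i\in B_j$. Put $w_j=1/(e^{\lambda_j}-1)$ and define
$$
d_*^2=\sum_jk_j\Big(\frac{\Delta_j^2}{\lambda_j}+\frac{V_j^2}{2\lambda_j^2}\Big),\qquad
d^2=d_*^2-\min_{\beta\in\mathbb R,\ \gamma\ge0}\sum_jk_jw_j\Big(\Delta_j-\frac{V_j}2-\beta\lambda_j-\gamma\Big)^2 . \tag{2.4}
$$

**Theorem 2.1.** *Under (2.1)–(2.3),*
$$
\Pi_n(q,p)=\Phi(d-z_\alpha)+o(1),\qquad \Pi_n^*(q,p)=\Phi(d_*-z_\alpha)+o(1).
$$

The second formula is a benchmark of a familiar kind, and the first is the main result. The formula simplifies when the table is very sparse. Write $\theta=E_qS_{n2}/\sigma_{n2}$ and $\theta_+=\max(\theta,0)$.

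**Corollary 2.1.** *Under (2.1)–(2.3) with $n=o(k)$,*
$$
d^2=\theta_+^2+\frac12\sum_jk_j\Big(\Delta_j+\frac{V_j}{\lambda_j}\Big)^2+o(1+d^2).
$$

To first order, the $j$th term of the sum is the squared standardized mean of $\sum_{i\in B_j}o_i(o_i-1-e_i)/e_i$. These class sums add up to $S_{n1}-k$. The usable information thus consists of the classwise parts of $S_{n1}$ and the upper tail of $S_{n2}$.

We next give tests that need no advance knowledge of $p$. Fix $H>1$ and put $x_i=kp_i$. Let $\bar Y$ and $s_Y$ be the sample mean and standard deviation of $Y_l=\min(1/x_{X_l},H)$, $1\le l\le n$. Set
$$
Z_n^+=\frac{\sqrt n\,(\bar Y-1)}{\max(s_Y,1/H)} .
$$
This is a truncated and studentized form of $S_{n2}$.

For the second statistic, let $h$ be a fixed bounded function on $(0,\infty)$. Write $h_i=h(x_i)$, $\omega(x)=\rho x/(e^{\rho x}-1)$ and $\langle F\rangle=n^{-1}\sum_{x_i\le H}o_iF(x_i)$. With $0/0=0$, define $\hat\beta=\langle h\omega\rangle/\langle\omega\rangle$ and
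$$
\widehat S=\sum_{o_i\ge1,\ x_i\le H}(h_i-\hat\beta)\Big(o_i-\frac{e_i}{1-\exp(-e_i)}\Big),
$$
$$
\hat\tau^2=n\big\{\langle(h-\hat\beta)^2(1-\omega)\rangle-\langle(h-\hat\beta)(1-\omega)\rangle^2\big\},\qquad
Z_n(h)=\frac{\widehat S}{\max\{\hat\tau,1/(H\delta)\}} .
$$

If all $x_i\le H$, then $\widehat S$ is a modification of the weighted statistic $\sum_ic_i(o_i-e_i)/e_i$ of [3], with $c_i=e_ih_i$. The total $\sum_ic_i$ is replaced by a regression estimator of Horvitz–Thompson type [8, 14]. For constant weights, this means replacing the known $k$ in $S_{n2}$ by an estimate.

We call $q$ a *root-$n$ alternative* if $\max_i|q_i/p_i-1|=O(n^{-1/2})$.

**Theorem 2.2.** *Assume (2.1).*

*(i) The tests $\{Z_n^+>z_\alpha\}$ and $\{Z_n(h)>z_\alpha\}$ have size at most $\alpha+o(1)$, uniformly over all nulls.*

*(ii) Suppose $1/H\le x_i\le H$ for all $i$, and $\sigma_{n2}\ge2k/(H\sqrt n)$. Under root-$n$ alternatives, $Z_n^+=S_{n2}/\sigma_{n2}+o_p(1)$ and $Z_n^+-\theta\xrightarrow{d}N(0,1)$.*

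*(iii) Suppose $0<x_i\le H$ for all $i$. Put $\bar h=\sum_ip_ih_i$ and*
$$
\tau^2=\sum_ie_i(h_i-\bar h)^2-\min_\beta\sum_i\frac{e_i^2(h_i-\beta)^2}{\exp(e_i)-1}.
$$
*If $\tau\ge2/(H\delta)$ and $q_i=p_i\{1+t(h_i-\bar h)\}$ with $t=O(\delta)$, then $Z_n(h)-t\tau\xrightarrow{d}N(0,1)$.*

Condition (2.2) is not needed here. Multiplying either test by a suitable factor $1-o(1)$ makes its level exactly $\alpha$. In the next two corollaries, $H$ is any sufficiently large constant.

**Corollary 2.2.** *Assume (2.1), (2.2) and $n=o(k)$.*

*(i) At every root-$n$ alternative, $\Pi_n(q,p)=\Phi(\theta_+-z_\alpha)+o(1)$.*

*(ii) At such alternatives, the test $\{Z_n^+>z_\alpha\}$ agrees with Pearson's test with probability tending to one, and has power $\Phi(\theta-z_\alpha)+o(1)$. For fixed $c>0$, the power of $\mathcal R_c$ is $\Phi(\theta-z_{\alpha/2})+\Phi(-\theta-z_{\alpha/2})+o(1)$.*

*(iii) Let $\phi_n$ be occupied-cell tests of level $\alpha$ with $\liminf E_{q,p}\phi_n\ge\alpha$ at every root-$n$ alternative. Then $E_{q,p}\phi_n\to\alpha$ at every root-$n$ alternative.*

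This answers our question in the negative. When $\theta$ has a negative limit, $\mathcal R_c$ has nontrivial power and no occupied-cell test does. When $\theta\ge0$, Pearson's test cannot be improved. Its bias is the necessary price of any root-$n$ power from the occupied cells.

Downward shifts can still be detected at a larger distance. Consider the line through $p$ and the uniform distribution,
$$
q_i=p_i+t(p_i-1/k). \tag{2.5}
$$

**Corollary 2.3.** *Assume (2.1), (2.2) and (2.5).*

*(i) If $t\le0$ and $t=O(n^{-1/2})$, then $d=d_*=\theta$, and the test $\{Z_n^+>z_\alpha\}$ has power $\Pi_n(q,p)+o(1)$.*

*(ii) If $t>0$ and $t=O(\delta)$, take $h(x)=-\min(1/x,H)$. Then $d=t\tau\asymp tn/\sqrt k$, and the test $\{Z_n(h)>z_\alpha\}$ has power $\Pi_n(q,p)+o(1)$. If also $n=o(k)$, then $d^2\sim\frac12n^2\sum_i(q_i-p_i)^2$.*

The detection boundary is therefore $n^{-1/2}$ on one side of $p$ and $\sqrt k/n$ on the other. Both are of smaller order than $k^{1/4}/\sqrt n$, where the shift in Zelterman's statistic becomes comparable to $\sigma_{n1}$. Running the two tests at level $\alpha/2$ each gives an occupied-cell counterpart of the term $|S_{n2}|$.

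## 3 A numerical illustration

In the main design of [3], half of the cells have probability $r/k$ and half have probability $(2-r)/k$. For $r<1$, lowering $r$ gives an alternative (2.5) with $t>0$. With $\lambda_1=\rho r$ and $\lambda_2=\rho(2-r)$, formula (2.4) gives
$$
\frac{d^2}{d_*^2}=1-\frac{\lambda_1\lambda_2(\lambda_1+\lambda_2)}{\lambda_1^2(e^{\lambda_2}-1)+\lambda_2^2(e^{\lambda_1}-1)} .
$$
As $\rho\to0$, this ratio is asymptotic to $\rho r(2-r)/2$. If $r$ is raised instead, the ratio is one.

Table 1 takes $n=1000$ and $\alpha=0.05$, with $r=0.6$ under the null and $r=0.5$ under the alternative. Here $\Phi(d_*-z_\alpha)=0.96$ for every $k$.

**Table 1.** Values of the asymptotic formula, with simulated powers quoted from Table 2 of [3].

| $k$ | $d^2/d_*^2$ | $\Phi(d-z_\alpha)$ | $\mathcal R$ | $\mathcal R_0$ | $\mathcal R_5$ |
|---|---|---|---|---|---|
| 300 | 0.889 | 0.95 | 0.04 | 0.12 | 0.72 |
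| 1000 | 0.380 | 0.69 | 0.01 | 0.08 | 0.85 |
| 3000 | 0.136 | 0.35 | 0.00 | 0.06 | 0.92 |
| 10000 | 0.042 | 0.17 | 0.00 | 0.06 | 0.94 |

The envelope values are limits, not finite-sample bounds. They indicate that for large $k$, most of the power of $\mathcal R_5$ comes from knowing the empty cells. They also leave much room for improving on $\mathcal R_0$ without that knowledge.

## 4 Concluding remarks

For the nulls and alternatives in (2.1)–(2.3), we have determined how much power is lost by ignoring the probabilities of empty cells. When $n=o(k)$, a test cannot combine all three of the following: use of the occupied cells only, asymptotic unbiasedness, and root-$n$ power. Zelterman's test gives up the third, the studentized form of Pearson's test gives up the second, and $\mathcal R_c$ gives up the first.

We have not proved an envelope for a growing number of classes or for unbounded probability ratios. It would also be interesting to find the occupied-cell analogue of the instance-optimal rate in [15].

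## Appendix: Proofs of the Main Results

The letters $C$ and $c_0$ denote positive constants that do not depend on $n$. We pass to subsequences freely, so bounded numerical sequences may be assumed to converge. By (2.1),
$$
n\rho=k\rho^2=\delta^{-2},\qquad \rho\delta=k^{-1/2}=O(n^{-1/2}),\qquad n^{-1/2}=O(\delta). \tag{A.1}
$$
We work with functions on the nonnegative integers that satisfy
$$
f(0)=0,\qquad |f(1)|\le Cn^{-1/2},\qquad |f(o)-of(1)|\le C\delta\,o(o-1). \tag{A.2}
$$
The first lemma is a version of the limit theorems of Morris [12] and Holst [4].

**Lemma A.1.** *Let $(o_i)$ be multinomial with $n$ trials, any finite number of cells, and means $\mu_i$. Let each $f_i$ satisfy (A.2), with $f_i\equiv0$ if $\mu_i>C\rho$. For independent Poisson variables $\xi_i$ with means $\mu_i$, put*
$$
\mathfrak m=\sum_iEf_i(\xi_i),\qquad
\mathfrak v=\sum_i\operatorname{Var}f_i(\xi_i)-\frac1n\Big(\sum_i\operatorname{Cov}(f_i(\xi_i),\xi_i)\Big)^2 .
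$$
*Then $\mathfrak v=O(1)$. If $\mathfrak v\to v$, then $\sum_if_i(o_i)-\mathfrak m\xrightarrow{d}N(0,v)$.*

*Moreover, $\mathfrak v$ changes by $o(1)$ if the means are multiplied by factors tending uniformly to one, or if terms with total mean $o(n)$ are added or deleted.*

*Proof.* After splitting large cells, we may assume that all $\mu_i\le C\rho$. For fixed integers $a\ge1$ we have $E\xi_i^a\le C\mu_i$ and $E\xi_i^a(\xi_i-1)\le C\mu_i^2$. By (A.1) and (A.2),
$$
E(1+\xi_i)f_i(\xi_i)^2\le C\mu_i/n,\qquad E(1+\xi_i^2)|f_i(\xi_i)|\le C\mu_i/\sqrt n,\qquad \sum_iE|f_i(\xi_i)|^3\le C\delta .
$$
So cell $i$ contributes $O(\mu_i/n)$ to the sum of variances and $O(\mu_i/\sqrt n)$ to the sum of covariances. The identity $\mu\frac{d}{d\mu}EF(\xi)=E(\xi-\mu)F(\xi)$ gives the same bounds for the derivatives of these contributions with respect to $\log\mu_i$. This proves the statements about $\mathfrak v$.

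Let $\kappa=n^{-1}\sum_i\operatorname{Cov}(f_i(\xi_i),\xi_i)=O(n^{-1/2})$. Subtracting $\kappa o$ from each $f_i(o)$ changes neither $\mathfrak v$ nor the centered sum. We may thus assume that $Y=\sum_if_i(\xi_i)-\mathfrak m$ is uncorrelated with $N=\sum_i\xi_i$. The required characteristic function is
$$
E(e^{\mathrm isY}\mid N=n)=\frac1{2\pi\sqrt n\,P(N=n)}\int_{|u|\le\pi\sqrt n}E\,e^{\mathrm isY+\mathrm iu(N-n)/\sqrt n}\,du .
$$
The prefactor tends to $(2\pi)^{-1/2}$. By Lyapunov's theorem, the integrand tends to $\exp(-s^2v/2-u^2/2)$.

For domination, put $\vartheta=u/\sqrt n$. Keeping only the values $0$ and $1$ of $\xi_i$ gives
$$
|Ee^{\mathrm isf_i(\xi_i)+\mathrm i\vartheta\xi_i}|^2\le1-2\mu_ie^{-2\mu_i}\{1-\cos(\vartheta+sf_i(1))\}.
$$
Since $1-\cos(\vartheta+a)\ge(1-\cos\vartheta-a^2)/2$, the integrand has modulus at most $\exp(Cs^2-c_0u^2)$. Dominated convergence completes the proof. ∎

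For the next three lemmas, assume (2.1)–(2.3). Then $\lambda_j\asymp\rho$, and $\pi_j:=1-e^{-\lambda_j}\asymp\rho$ and $w_j\asymp1/\rho$. Let $(\beta,\gamma)$ be the minimizer in (2.4), and put
$$
y_j=\Delta_j-V_j/2,\quad b_j=\beta\lambda_j+\gamma,\quad \epsilon_j=y_j-b_j,\quad \eta_j=\Delta_j/\lambda_j,\quad g_j=\epsilon_j/\pi_j .
$$
The optimality conditions are
$$
\sum_jk_jw_j\epsilon_j\lambda_j=0,\qquad \sum_jk_jw_j\epsilon_j\le0,\qquad \gamma\sum_jk_jw_j\epsilon_j=0. \tag{A.3}
$$
They give $\sum_jk_jw_j\epsilon_jb_j=0$, and hence
$$
d^2=\sum_jk_j(Q_j+w_jb_j^2),\qquad Q_j=\frac{\Delta_j^2}{\lambda_j}+\frac{V_j^2}{2\lambda_j^2}-w_jy_j^2 . \tag{A.4}
$$
Here $Q_j\ge0$ by the Cauchy–Schwarz inequality, because $w_j(\lambda_j+\lambda_j^2/2)\le1$. Expanding the square also gives $Q_j\ge c_0\Delta_j^2-|\Delta_j|V_j/\lambda_j$, since $1/\lambda_j-w_j\ge c_0$.

Condition (2.3) gives $V_j\le C\lambda_j^2\delta$. With $\bar d=\max(1,d)$, it follows from (A.4) that
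$$
V_j/\lambda_j\le Ck^{-1/2},\qquad |\Delta_j|+|\epsilon_j|\le C\bar dk^{-1/2},\qquad |b_j|+\gamma+\rho|\beta|\le C\bar d\rho n^{-1/2}. \tag{A.5}
$$
The bounds on $\beta$ and $\gamma$ use $\lambda_2-\lambda_1\asymp\rho$. Now $\eta_j-g_j=\Delta_j(1/\lambda_j-1/\pi_j)+(V_j/2+b_j)/\pi_j$, and $|1/\lambda_j-1/\pi_j|\le1$. Therefore
$$
|\eta_j|+|g_j|\le C\bar d\delta,\qquad |\eta_j-g_j|\le C\bar dn^{-1/2}. \tag{A.6}
$$

Define
$$
s_j(o)=\eta_j(o-\lambda_j)+\frac{V_j}{2\lambda_j^2}\{(o-\lambda_j)^2-o\}-g_j\{I(o\ge1)-\pi_j\},\qquad f_j(o)=s_j(o)+b_j-\beta o .
$$
Since $s_j(0)=-b_j$, we have $f_j(0)=0$. Consequently
$$
T=\sum_j\ \sum_{\text{occupied cells with null probability }\lambda_j/n}f_j(o_i)\;-\;\gamma k
$$
is a function of the record, whatever the null may be. When the null is $p$, it equals $\sum_j\sum_{i\in B_j}s_j(o_i)$.

**Lemma A.2.** *In both of the following cases, $T/\bar d$ is asymptotically normal with variance $d^2/\bar d^2$ and the stated mean.*

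*(i) Under $P_{q,p}$, the mean is $d^2/\bar d+O(\bar d\sqrt\delta)$.*

*(ii) Under $P_{p',p'}$, where $p'$ has $k_j'\sim k_j$ cells of probability $\lambda_j/n$ for each $j$, the mean is $\gamma(\sum_jk_j'-k)/\bar d$.*

*Proof.* We have
$$
f_j(1)=\eta_j-g_j-\beta-V_j/\lambda_j,\qquad f_j(o)-of_j(1)=\frac{V_j}{2\lambda_j^2}o(o-1)+g_j(o-1)_+ .
$$
By (A.5) and (A.6), $f_j/\bar d$ satisfies (A.2), so Lemma A.1 applies.

Let $\xi$ be Poisson with mean $\lambda_j$. The variables $\xi-\lambda_j$ and $(\xi-\lambda_j)^2-\xi$ are centered and orthogonal, with variances $\lambda_j$ and $2\lambda_j^2$. Any centered $F(\xi)$ has covariance $-e^{-\lambda_j}F(0)$ with $I(\xi\ge1)$. Thus
$$
\operatorname{Var}s_j(\xi)=\frac{\Delta_j^2}{\lambda_j}+\frac{V_j^2}{2\lambda_j^2}-2w_j\epsilon_jy_j+w_j\epsilon_j^2,\qquad
\operatorname{Cov}(s_j(\xi),\xi)=\Delta_j-w_j\epsilon_j\lambda_j .
$$
By (A.3) and $\sum_jk_j\Delta_j=0$, their sums with weights $k_j$ are $d^2$ and $0$. The term $-\beta o$ does not affect $\mathfrak v$. So $\mathfrak v=d^2/\bar d^2$ under $p$, and the last part of Lemma A.1 gives the variance in both cases. The mean in (ii) follows from $Ef_j(\xi)=\gamma$.

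For (i), a Poisson variable $\xi$ with mean $\lambda_j+a$ satisfies
$$
Es_j(\xi)=\eta_ja+\frac{V_ja^2}{2\lambda_j^2}-w_j\epsilon_j(1-e^{-a}).
$$
Over the class $B_j$, the values $a=n(q_i-p_i)$ are $O(\rho\sqrt\delta)$. The average of $1-e^{-a}$ is therefore $y_j+O(\Delta_j^2+V_j\rho\sqrt\delta)$. Summing gives
$$
d^2+O\Big(k\sum_j\big\{\delta\Delta_j^2+w_j|\epsilon_j|(\Delta_j^2+V_j\rho\sqrt\delta)\big\}\Big).
$$
The residual in (2.4) has weighted norm at most that of $y$, so $w_j|\epsilon_j|\le C\sqrt\delta$. Together with (A.5), this bounds the error by $C\bar d^2\sqrt\delta$. ∎

Suppose now that $d=O(1)$. We construct a least favorable null by changing the class sizes. Choose integers $m_j$ such that
$$
m_j=k_jw_j\epsilon_j+O(1),\qquad \sum_jm_ja_j=0,\qquad \sum_jm_j\le0 . \tag{A.7}
$$
To see that they exist, note that by (A.3) the real vector $(k_jw_j\epsilon_j)$ satisfies the last two conditions. The integer points of the hyperplane $\sum_jm_ja_j=0$ form a lattice of rank $L-1$. Take the nearest one, and subtract a bounded multiple of $(a_2,-a_1,0,\dots,0)$ to restore the inequality.

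We have $m_j=O(k\delta)$. Let $p'$ have $k_j'=k_j+m_j$ cells of probability $\lambda_j/n$ for each $j$, and zeros elsewhere. By (A.7), it is a probability vector on $k$ cells. Let $\bar q$ be obtained by averaging $q$ within classes, and put
$$
P_0=P_{p',p'},\qquad P_1=P_{\bar q,p},\qquad P_2=P_{q,p}.
$$
Let $N_j$ and $K_j$ be the numbers of observations and of occupied cells with null probability $\lambda_j/n$. Below, "const" denotes a nonrandom sequence.

**Lemma A.3.** *If $d=O(1)$, then $P_0$ and $P_1$ are mutually contiguous, and under both*
$$
\log\frac{dP_1}{dP_0}=\sum_j(\eta_jN_j-g_jK_j)+\mathrm{const}+o_p(1).
$$

*Proof.* Put $R_j=N_j-K_j$. Counting the assignments of labels to the occupied cells gives
$$
\ell:=\log\frac{dP_1}{dP_0}=\sum_j\Big[R_j\log(1+\eta_j)+\sum_{a=0}^{K_j-1}\Big\{\log(1+\eta_j)-\log\Big(1+\frac{m_j}{k_j-a}\Big)\Big\}\Big] \tag{A.8}
$$
whenever $K_j\le\min(k_j,k_j')$ for all $j$.

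Set $\bar K_j=\lfloor k_j'\pi_j\rfloor$ and $\bar R_j=k_j'(\lambda_j-\pi_j)$. We claim that under both laws
$$
K_j-\bar K_j=O_p(\sqrt n),\qquad R_j-\bar R_j=O_p(1/\delta). \tag{A.9}
$$
Lemma A.1, applied to $n^{-1/2}I(o\ge1)$ and $\delta(o-1)_+$, gives these bounds about the respective Poisson means. For $K_j$, the two means differ by
$$
k_je^{-\lambda_j}(\Delta_j-\epsilon_j)+O(1)=k_je^{-\lambda_j}(V_j/2+b_j)+O(1)=O(\sqrt n).
$$
For $R_j$, they are $O(k\rho^2)$ and have ratio $1+O(\delta)$, so they differ by $O(1/\delta)$. This proves (A.9). In particular, (A.8) holds with probability tending to one.

If $a=\bar K_j+O(\sqrt n)$, then $k_j-a=k_je^{-\lambda_j}+O(\sqrt k)$. Hence $m_j/(k_j-a)=g_j+O(\delta n^{-1/2})$. By (A.6), the term in braces in (A.8) is then $\eta_j-g_j+O(\delta n^{-1/2})$. Also $\log(1+\eta_j)=\eta_j+O(\delta^2)$. Therefore, under both laws,
$$
\ell=\mathrm{const}+\sum_j\{\eta_j(R_j-\bar R_j)+(\eta_j-g_j)(K_j-\bar K_j)\}+O_p(\delta),
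$$
which is the stated expansion.

The last sum is tight under both laws, by (A.6) and (A.9). A log-likelihood ratio is bounded above in $P_0$-probability and bounded below in $P_1$-probability, so the constant is bounded. Thus $\ell$ is tight under both laws, which implies mutual contiguity. ∎

The next proof uses the second-moment argument known from small subgraph conditioning; see Janson [9]. Write $\bar\mu_j=\lambda_j+\Delta_j$ and
$$
W=\sum_j\frac{V_j}{2\lambda_j^2}\sum_{i\in B_j}\{(o_i-\bar\mu_j)^2-o_i\},\qquad \nu^2=\lim\sum_j\frac{k_jV_j^2}{2\lambda_j^2}.
$$

**Lemma A.4.** *If $d=O(1)$, then $P_2$ is contiguous to $P_1$, and $\log(dP_2/dP_1)=W-\nu^2/2+o_p(1)$ under $P_1$.*

*Proof.* The record is unchanged by permutations within classes. So $\Lambda=dP_2/dP_1$ is the average, over these permutations of $q$, of the likelihood ratios of the full sample. Put $\zeta_i=nq_i-\bar\mu_j$ for $i\in B_j$. For a uniformly random permutation $\sigma$ preserving the classes,
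$$
E_1\Lambda^2=E(1+G/n)^n\le Ee^G,\qquad G=\sum_j\sum_{i\in B_j}\zeta_i\zeta_{\sigma(i)}/\bar\mu_j .
$$
The class sums in $G$ are independent and centered, with variances $k_j^2V_j^2/\{(k_j-1)\bar\mu_j^2\}$. Every possible summand is $O(k^{-1/2})$.

By Hoeffding's theorem [7], a centered sum of this kind is asymptotically normal when its largest possible summand is negligible relative to its standard deviation. Classes whose variance tends to zero are negligible. Hence $G\xrightarrow{d}N(0,2\nu^2)$.

Revealing $\sigma$ one value at a time gives martingale differences of size $O(k^{-1/2})$. Azuma's inequality then yields $Ee^{2G}=O(1)$, so $e^G$ is uniformly integrable. It follows that $\limsup E_1\Lambda^2\le e^{\nu^2}$, which gives contiguity.

By Lemma A.1, $W$ tends to $N(0,\nu^2)$ under $P_1$ and to $N(\nu^2,\nu^2)$ under $P_2$. For $F=\min(e^{W-\nu^2/2},A)$ we have
$$
E_1(\Lambda-F)^2=E_1\Lambda^2-2E_2F+E_1F^2 .
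$$
As $n\to\infty$ and then $A\to\infty$, both $E_2F$ and $E_1F^2$ tend to $e^{\nu^2}$. Hence $\Lambda-e^{W-\nu^2/2}\to0$ in $P_1$-probability, and the expansion follows because $W$ is tight. ∎

*Proof of Theorem 2.1.* We may assume that $d\to d_\infty\in[0,\infty]$.

We first bound the power from above. Only the case $d_\infty<\infty$ needs proof. Replacing $\bar\mu_j$ by $\lambda_j$ inside the braces of $W$ changes $W$ by $\sum_jV_j\Delta_jN_j/\lambda_j^2+\mathrm{const}$. Under $P_1$ this is $\mathrm{const}+O_p(\delta)$. Lemmas A.3 and A.4 therefore give
$$
\log\frac{dP_2}{dP_0}=T+\mathrm{const}+o_p(1)
$$
under $P_1$, and by contiguity under $P_0$.

By (A.3), (A.5) and (A.7), $\gamma\sum_jm_j=o(1)$. So Lemma A.2(ii) gives $T\xrightarrow{d}N(0,d_\infty^2)$ under $P_0$. The log-likelihood ratio is tight under $P_0$, and $P_2$ is contiguous to $P_0$. By Le Cam's first lemma [16, Lemma 6.4], the constant tends to $-d_\infty^2/2$.

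Every occupied-cell test of level $\alpha$ satisfies $E_0\phi\le\alpha$. The Neyman–Pearson lemma and Le Cam's third lemma now give $\limsup\Pi_n(q,p)\le\Phi(d_\infty-z_\alpha)$.

We next attain this bound. If $d_\infty=0$, take $\phi\equiv\alpha$. Otherwise, reject when
$$
T>z_\alpha d\quad\text{and}\quad\max_j|N_j-k_j\lambda_j|\le n\delta^{1/3}.
$$
Under $q$, the second condition holds with probability tending to one, by (2.3) and Chebyshev's inequality. Lemma A.2(i) then gives limiting power $\Phi(d_\infty-z_\alpha)$.

Consider any sequence of nulls, and let $k_j'$ count their cells of probability $\lambda_j/n$. Along a subsequence, either the second condition fails with probability tending to one, or $k_j'\sim k_j$ for all $j$. In the latter case Lemma A.2(ii) applies, and the mean is nonpositive because $\sum_jk_j'\le k$. So the supremum $\alpha_n$ of the size over all nulls is at most $\alpha+o(1)$. Multiplying the test by $\min(1,\alpha/\alpha_n)$ proves the first formula.

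For the second formula, take $\epsilon_j=0$, $b_j=y_j$, $\beta=\gamma=0$, $p'=p$ and $T=\sum_j\sum_{i\in B_j}s_j(o_i)$. Relations (A.3)–(A.6) hold with $d_*$ in place of $d$, and $T$ has Poisson mean zero under $p$. The same proof applies with $m_j=0$ and the test $\{T>z_\alpha d_*\}$. ∎

When $n=o(k)$, the zeros in $p'$ are inessential. One positive cell can share its mass with all the zero cells, which changes $P_0$ by $O(\rho)$ in total variation.

*Proof of Corollary 2.1.* Since $w_j=1/\lambda_j-1/2+O(\rho)$, we obtain from (A.5) that
$$
\sum_jk_jQ_j=\tfrac12\sum_jk_j(\Delta_j+V_j/\lambda_j)^2+O(\rho\bar d^2).
$$
Let $(\cdot,\cdot)_w$ and $(\cdot,\cdot)_0$ be the inner products with weights $k_jw_j$ and $k_j/\lambda_j$. As $b$ is the projection of $y$ onto a cone, $\|b\|_w$ is the maximum of $(y,v)_w/\|v\|_w$ over nonzero vectors $v_j=\beta'\lambda_j+\gamma'$ with $\gamma'\ge0$. By (A.5),
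$$
\|v\|_w=(1+O(\rho))\|v\|_0,\qquad (y,v)_w=(\Delta,v)_0+O(\sqrt\rho\,\bar d)\|v\|_0 .
$$
Now $(\Delta,v)_0=\gamma'E_qS_{n2}$ and $\min_{\beta'}\|v\|_0=\gamma'\sigma_{n2}$. Thus $\|b\|_w=(1+O(\rho))\theta_++O(\sqrt\rho\,\bar d)$, and (A.4) gives the result. ∎

*Proof of Theorem 2.2.* The $Y_l$ are independent and bounded, and $EY_l\le1$ under every null. When the $x_i$ are at least $1/H$, we have $\bar Y-1=S_{n2}/k$, and the null variance of $Y_l$ is $n\sigma_{n2}^2/k^2$. The claims about $Z_n^+$ follow from the central limit theorem for bounded triangular arrays and the consistency of $s_Y$.

Write $\widehat S(\beta)$ for the statistic with $\hat\beta$ replaced by a bounded nonrandom $\beta$. Put $\omega_i=\omega(x_i)$. The summands of $\delta\widehat S(\beta)$ satisfy (A.2).

For a Poisson variable $\xi$ with mean $e_i$, the variable $\xi-e_iI(\xi\ge1)/(1-\exp(-e_i))$ is centered. Its variance and its covariance with $\xi$ both equal $e_i(1-\omega_i)$. Under any null, Lemma A.1 therefore applies with $\mathfrak m=0$ and
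$$
\mathfrak v=\delta^2\Big\{\sum_{x_i\le H}e_i(h_i-\beta)^2(1-\omega_i)-\frac1n\Big(\sum_{x_i\le H}e_i(h_i-\beta)(1-\omega_i)\Big)^2\Big\}. \tag{A.10}
$$
Note that $\widehat S(\beta)$ is affine in $\beta$ and that $|\hat\beta|\le\sup|h|$.

If the null mass of $\{i:x_i\le H\}$ tends to zero, then $\mathfrak v\to0$ for every $\beta$. In this case $Z_n(h)=o_p(1)$.

Otherwise we may assume that this mass is bounded away from zero. Then $\hat\beta-\beta_0=o_p(1)$, where $\beta_0=\sum e_ih_i\omega_i/\sum e_i\omega_i$ and the sums are over $x_i\le H$. Hence $\delta\widehat S=\delta\widehat S(\beta_0)+o_p(1)$. Since $n\delta^2=1/\rho$ and $(1-\omega)/\rho$ is bounded on $(0,H]$, the law of large numbers shows that $\delta^2\hat\tau^2$ is consistent for (A.10) at $\beta_0$. So every limit law of $Z_n(h)$ is centered normal with variance at most one. This proves (i).

In (iii), $\beta_0$ is the minimizer in the definition of $\tau$, and $\sum_ie_i(h_i-\beta_0)(1-\omega_i)=n(\bar h-\beta_0)$. It follows that (A.10) at $\beta_0$ equals $\delta^2\tau^2$.

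Under $q$, the cell means are $e_i+D_i$, where $D_i=te_i(h_i-\bar h)$ and $\sum_iD_i^2=O(1)$. The Poisson mean of $\widehat S(\beta)$ is
$$
\sum_i(h_i-\beta)(1-\omega_i)D_i+O(1).
$$
This is $O(1/\delta)$ for bounded $\beta$, and it equals $t\tau^2+O(1)$ at $\beta_0$. Because $q_i/p_i\to1$ uniformly, the variance and the limits of $\hat\beta$ and $\delta\hat\tau$ are as under the null. Lemma A.1 now gives (iii). ∎

*Proof of Corollary 2.2.* At a root-$n$ alternative, $\theta=O(1)$ and the sum in Corollary 2.1 is $O(\rho)$. This gives (i).

By (2.2), $\sigma_{n2}^2\asymp k^2/n$, which is of larger order than $\sigma_{n1}^2$. So $S_{n1}-(k-1)=o_p(\sigma_{n2})$ under the null, and also under root-$n$ alternatives, which are contiguous. Thus $\mathcal R$ and $\mathcal R_c$ reduce to the one-sided and two-sided tests based on $S_{n2}/\sigma_{n2}$. Part (ii) follows from Theorem 2.2(ii).

For (iii), fix a root-$n$ alternative $q$ and put $q^{(t)}=p+t(q-p)$ for real $t$. Along a subsequence, $\theta$ has constant sign. By (i) and the hypothesis, $E_{q^{(t)},p}\phi_n\to\alpha$ for all $t$ in a half-line.

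The log-likelihood ratio of the full sample is $tU_n-t^2v/2+o_p(1)$, where $U_n\xrightarrow{d}N(0,v)$ under $p$. Pass to a further subsequence along which $(\phi_n,U_n)$ converges in law to $(\phi_\infty,U)$. By Le Cam's third lemma, the limiting power is $E\phi_\infty e^{tU-t^2v/2}$. This is analytic in $t$ and equals $\alpha$ on a half-line, so it equals $\alpha$ at $t=1$. ∎

*Proof of Corollary 2.3.* Here $V_j=0$ and $\Delta_j=t\lambda_j-t\rho$. The unrestricted regression in (2.4) fits exactly, with $\gamma=-t\rho$.

If $t\le0$, this value is allowed, so $d=d_*$. Direct calculation gives $d_*=|t|\rho\sigma_{n2}=\theta$, and Theorem 2.2(ii) applies.

If $t>0$, convexity places the restricted minimum at $\gamma=0$. For the stated $h$ we have $\bar h=-1$ and $n(q_i-p_i)=te_i(h_i-\bar h)$. Hence $d=t\tau$.

From (A.4) and $Q_j\ge c_0\Delta_j^2$ we get $\tau\ge c_0/\delta$. From (A.10) we get $\tau\le C/\delta$. Theorem 2.2(iii) therefore applies when $H$ is large. Since $\theta<0$, the last assertion follows from Corollary 2.1 at $t=\delta$ and the homogeneity of $d$ in $t$. ∎
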